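# Learning and Unstable Nash Equilibria on Bipartite Networks: Only Two Players Can Be Trapped

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bervoets, Bravo and Faure introduced a payoff-based learning process for continuous games on networks. They showed that, with symmetric externalities, it avoids linearly unstable interior equilibria when the network is not bipartite. We determine on which networks avoidance really fails. For analytic payoffs, the dividing line is the number of players. On every connected network with at least three players, and from every initial condition, the process almost surely does not converge to a linearly unstable Nash equilibrium. With two players, it can do so with probability one. The positive result covers games in which the leading-order dynamics is trapped, so that escape is due entirely to the errors in the players' finite differences.

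## 1 Introduction

This paper asks which networks can lead unsophisticated agents to settle on an unstable equilibrium. We use the learning process of Bervoets, Bravo and Faure (2016), henceforth BBF. In each round, all agents test a slightly higher or lower action, chosen at random. Each then moves in proportion to the change in her own payoff.

Because the tests are simultaneous, an agent confuses the effect of her neighbors' tests with the effect of her own. This confusion is the noise of the process, and the network determines its directions. With symmetric externalities, an odd cycle makes the noise point in every direction. On a bipartite network one direction is missing, and it may be the unstable one. BBF exhibit this in a public good game on the square, which shows that their sufficient condition for escape can fail. It does not tell us whether the process escapes.

Our main result is that it does, on every connected network with at least three players. The equilibrium may be non-hyperbolic, lie on the boundary, or belong to a continuum. We also show that the remaining network, a single link, is a true exception. In a strictly concave two-player game with positive externalities, players who start from equal actions converge almost surely to an unstable equilibrium.

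The proof has two parts. We first show that if the process can stay near an unstable equilibrium, then some slowly moving hypersurface is preserved by every realization of the tests, to every order in the step size. This imposes a system of differential equations on the payoffs. We then show that with three or more players the system has no solution.

### Related Literature

The closest results are Theorem 3 of BBF, for non-bipartite networks, and their Remark 7, for strategic complements; see also Bervoets, Bravo and Faure (2020). They rest on the theorems of Pemantle (1990) and Brandière and Duflo (1996), which Raimond and Tarrès (2023) extend and, in the second case, correct. These theorems require noise in an unstable direction.

Qiu, Ma, Milzarek and Zhang (2026) remove that requirement for recursions with invertible update maps, when the initial condition has a density. Muşat and Boumal (2026) treat deterministic non-autonomous iterations in a similar spirit. Such results leave a null set of initial conditions undecided. We show that here the exceptional set is empty with three or more players, whereas with two it can contain every admissible symmetric start.

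Several ideas are borrowed. Comparing trajectories under common noise is the usual stable-manifold technique, also used by Qiu et al. Brackets as a substitute for missing noise go back to Hörmander (1967), and Beneventano (2023) studies a related second-order escape from saddles. The words we use to produce brackets are those of Mal'cev's (1953) semigroup identities. Our separability step is of the type in Leontief (1947). The main contribution is the rigidity argument for networks, which no bracket condition on the leading-order dynamics can replace (Example 1).

Section 2 sets up the model and Section 3 gives two general tools. Section 4 contains the main theorem, and Section 5 shows that it is sharp. Proofs are collected in the appendix.

## 2 The model

### The Game and the Network

There are $N$ players. Player $i$ chooses $x_i\ge0$ and receives $u_i(x)$. The players are the vertices of an undirected network, and $i\sim j$ means that they are linked. The payoff $u_i$ depends only on $x_i$ and on the $x_j$ with $j\sim i$. We write $u_{i,j}=\partial_ju_i$, $u_{i,jk}=\partial_j\partial_ku_i$, and so on.

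Our assumptions are local to a Nash equilibrium $\hat x$.

**Hypothesis 1** *The payoffs are real analytic in a neighborhood of $\hat x$ in $\mathbb R^N$.*

**Hypothesis 2 (Symmetric externalities)** *For every link, $u_{i,j}(\hat x)\,u_{j,i}(\hat x)>0$.*

Hypothesis 2 is the form in which BBF use symmetric externalities to prove their Theorem 3. They assume analyticity in their Theorem 7. We do not need concavity.

### The Learning Process

Let $h_n=1/(n+1)$, and let $(\epsilon_n)_n$ be independent and uniform on $\{-1,1\}^N$. The process is

$$x^i_{n+1}=x^i_n\Big(1+\epsilon^i_n\big(u_i(x_n+h_n\epsilon_n)-u_i(x_n)\big)\Big).\tag{1}$$

An initial condition is admissible if all actions, including the tests, remain nonnegative. The increment is $h_nX_{\epsilon_n}(x_n)+O(h_n^2)$, where

$$X_\epsilon=G+\sum_{\text{links }ij}\epsilon_i\epsilon_jV_{ij},\qquad G=\sum_ix_iu_{i,i}\,\partial_i,\qquad V_{ij}=x_iu_{i,j}\,\partial_i+x_ju_{j,i}\,\partial_j.\tag{2}$$

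### Stability concepts

Nash equilibria are zeroes of $G$. Let $J=DG(\hat x)$. Let $E^u$ and $E^{cs}$ be its spectral subspaces for the eigenvalues with positive and nonpositive real part. The point $\hat x$ is *linearly unstable* if $E^u\neq\{0\}$.

Let $\pi^U_n(x)$ be the probability that the process, started from $x$ in round $n$, never leaves $U$.

**Definition 1** *The point $\hat x$ is a* trap *if, for every neighborhood $U$ of $\hat x$, we have $\pi_n^U(x)>0$ for some $n$ and $x$.*

A point to which the process converges with positive probability is a trap. A point that is not a trap is repulsive in the sense of Benaïm (2016): almost surely, the process is infinitely often outside a fixed neighborhood of it.

## 3 General results on traps

In this section we consider any recursion in $\mathbb R^d$ of the form

$$x_{n+1}=F_{\epsilon_n}(x_n,h_n),\qquad F_e(x,h)=x+hX_e(x)+O(h^2).\tag{3}$$

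The $\epsilon_n$ are independent and uniform on a finite alphabet. Each $F_e$ is analytic near $(\hat x,0)$, and the average $G$ of the $X_e$ vanishes at $\hat x$. The step size that follows $h$ is $h'=h/(1+h)$.

**Proposition 1** *If $\hat x$ is a trap, then $Y(\hat x)\in E^{cs}$ for every $Y$ in the Lie algebra generated by the $X_e$.*

When only one direction is missing from the noise, this can be iterated to reach the higher-order terms of $F_e$.

**Proposition 2** *Let $\hat x$ be a linearly unstable trap, and suppose that the vectors $X_e(\hat x)$ span a space of dimension at least $d-1$.*

*(i) This space is $E^{cs}$, and $E^u$ is a line with eigenvalue $\lambda>0$. All the $X_e$ are tangent to an analytic hypersurface $S$ through $\hat x$.*

*(ii) Let $(y,z)$ be analytic coordinates centered at $\hat x$, with $S=\{z=0\}$. For every $r$ there are analytic germs $f_1,\dots,f_r$ such that, for every letter $e$, with $(y',z')=F_e(y,z,h)$,*

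$$z=\sum_{l=1}^rh^lf_l(y)\quad\Longrightarrow\quad z'=\sum_{l=1}^r(h')^lf_l(y')+O(h^{r+2}).$$

## 4 Networks with at least three players

**Theorem 1** *Suppose that the network is connected and $N\ge3$. Let $\hat x$ be a linearly unstable Nash equilibrium satisfying Hypotheses 1 and 2. Then $\hat x$ is not a trap. In particular, for every admissible initial condition,*

$$\mathbb P\Big(\lim_nx_n=\hat x\Big)=0.$$

The neighborhoods provided by the theorem have a countable subcover, so it also handles continua.

**Corollary 1** *Suppose that the network is connected, $N\geq3$, and Hypotheses 1 and 2 hold at every linearly unstable Nash equilibrium. Then, almost surely, the process converges to none of them.*

This applies to the public good game $u_i=b(x_i+\sum_{j\sim i}x_j)-cx_i$ with $b$ analytic and $b'>0$. For such $b$, it settles the example in Remark 8 of BBF. Their Theorem 4(b) gives convergence to a Nash equilibrium in ordinal potential games where the zeroes of $G$ are isolated. Under our hypotheses, that limit is almost surely not linearly unstable.

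**Remark 1** Connected components evolve independently, and an isolated player has no linearly unstable optimum. Theorem 1 therefore holds on every network with no two-player component.

The next example shows why the proof must go beyond the fields $X_\epsilon$.

**Example 1** On the square, let $u_i=2x_i-\sum_{j\sim i}(x_i^2x_j^2/2+x_j^4/4)$. The equilibrium $(1,1,1,1)$ satisfies both hypotheses, and $J$ has eigenvalues $2,-2,-2,-6$. For $\phi=x_1-x_2+x_3-x_4$ we have $D\phi\,X_\epsilon=2\phi$ for every $\epsilon$. Thus the stable hyperplane $\{\phi=0\}$ is preserved by the truncated recursion $x\mapsto x+hX_\epsilon(x)$, and all brackets are tangent to it. The actual process escapes only because of its $O(h^2)$ remainder.

## 5 Games with an unstable trap

Consider two players who invest in protection against a common accident. The accident has probability $e^{-x_1-x_2}$ and destroys each player's endowment and installed equipment:

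$$u_i(x)=-\tfrac1{10}\big((3+x_i)e^{-x_1-x_2}+x_i\big),\qquad i=1,2.$$

**Theorem 2** *These payoffs are analytic, Lipschitz on the orthant, and strictly concave in own action, with positive externalities. Let $t>0$ solve $(2+t)e^{-2t}=1$. Then $(t,t)$ is a linearly unstable Nash equilibrium. Every initial condition with $x_0^1=x_0^2>1$ is admissible and satisfies*

$$\mathbb P\Big(\lim_nx_n=(t,t)\Big)=1.$$

The reason is that total welfare depends only on total investment. When the players test opposite directions, one gains exactly what the other loses, so both draw the same conclusion.

The sign condition in Hypothesis 2 cannot be dropped either.

**Proposition 3** *On the square, with indices modulo 4 and $a=(1,-1,-2,2)$, let*

$$u_k=3x_k+\frac{(x_k^2+x_{k+1}^2)^2-(x_k^2+x_{k-1}^2)^2}{4a_k}.$$

*Then $(1,1,2,2)$ is a linearly unstable Nash equilibrium and a trap, although the externalities along all links are nonzero there.*

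## 6 Conclusion

Bipartiteness removes one direction from the noise, but this alone does not create a trap. With analytic payoffs and symmetric externalities, the single link is the only connected network on which the process can converge to a linearly unstable Nash equilibrium. Our argument gives no bound on the time needed to escape, and we do not know whether smooth payoffs would suffice.

## Appendix

### A.1 Proof of results of Section 3

**Proof of Proposition 1.** For a word $w$ in the alphabet, let $F_w(x,h)$ be the result of applying its letters from left to right, starting with step size $h$. Call a vector field $Y$ *realized* if there are words $w,w'$ of equal length and $r\ge1$ with

$$F_{w'}-F_w=h^rY+O(h^{r+1}).$$

*Step 1: a realized field has $Y(\hat x)\in E^{cs}$.* Suppose not, and choose a cone $C=\{\xi:|\xi^{cs}|<K|\xi^u|\}$ containing $Y(\hat x)$. For a large integer $R$ there is $\eta>0$ with the following property. Every matrix within $\eta$ of $R^J=e^{J\log R}$ maps $C$ into $C$ and at least doubles $|\xi^u|$ on $C$.

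Consider the time-ordered product

$$\Pi_m=\prod_{l=m}^{Rm-1}\big(I+h_lDX_{\epsilon_l}(\hat x)\big).$$

Its mean is $R^J+O(1/m)$. Changing one letter changes it by $O(1/m)$, so its entries have variance $O(1/m)$. By Chebyshev's inequality, with probability $1-O(1/n)$, all the $\Pi_{R^kn}$, $k\geq 0$, lie within $\eta/2$ of $R^J$.

Let $U$ be the closed ball of radius $\rho$ about $\hat x$. If two trajectories driven by the same letters stay in $U$, their difference is multiplied by $\Pi_m+O(\rho+1/m)$ between rounds $m$ and $Rm$. For small $\rho$ and large $n$, on the event above, a difference that starts in $C$ would grow without bound. Hence

$$x'-x\in C\quad\Longrightarrow\quad\pi_n^U(x)+\pi^U_n(x')\le1+O(1/n).\tag{4}$$

Shrink $U$ so that $Y(U)\subset C$. Since $\hat x$ is a trap, Lévy's zero–one law gives a sequence $y_n\in U$ with $\pi^U_n(y_n)\to1$. The words $w,w'$ have fixed positive probabilities. So $\pi^U_{n+|w|}$ also tends to 1 at both $F_w(y_n,h_n)$ and $F_{w'}(y_n,h_n)$. The difference of these points lies in $C$ for large $n$, contradicting (4).

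*Step 2: brackets.* Let $\mathcal L$ be the span of the realized fields. It contains every $X_e-X_{e'}$. Let $Y$ be realized by $w,w'$, and write $F_{w'}=\Psi_h\circ F_w$, where $\Psi_h=\mathrm{id}+h^rY+O(h^{r+1})$.

For a word $c$, put $s=|c|+|w|$ and $M=F_{cw}(\cdot,h/(1+|w|h))$. Then $M=\mathrm{id}+hX_{cw}+O(h^2)$, where $X_{cw}$ is the sum of the fields of the letters. We have

$$F_{wcw'}-F_{w'cw}=\big(\Psi_{h/(1+sh)}\circ M-M\circ\Psi_h\big)\circ F_w=h^{r+1}\big([X_{cw},Y]-rsY\big)+O(h^{r+2}),$$

with $[X,Y]=DY\,X-DX\,Y$. Comparing $c=e$ with the empty word gives $[X_e,Y]\in\mathcal L$. Thus $\mathcal L+\mathbb RG$ contains the $X_e$ and is stable under brackets with them. It therefore contains the Lie algebra, and $G(\hat x)=0$ completes the proof. ■

**Proof of Proposition 2.** The first claims follow from Proposition 1. By Nagano (1966), a Lie algebra of analytic vector fields has, through each point, an analytic submanifold whose tangent spaces are the values of the algebra. This gives $S$.

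For (ii), tangency lets us write $z'=z+h\big(z\,a_e(y,z,h)+h\,b_e(y,h)\big)$, where the $a_e(0)$ have mean $\lambda$. Put $\zeta=z/h$ and $\zeta'=z'/h'$. Then

$$\zeta'=\zeta+h\big(\zeta+(1+h)(\zeta a_e+b_e)\big),$$

so $(y,\zeta)$ again follows a recursion of type (3). Its mean field vanishes at $(0,\hat\zeta)$, where $\hat\zeta=-\mathbb E\,b_\epsilon(0)/(1+\lambda)$, and its Jacobian there has the eigenvalue $1+\lambda$. The span of its fields at that point projects onto the $y$-space.

We claim that $(0,\hat\zeta)$ is a trap. Take a trajectory $(y_n,z_n)$ that stays in the ball of radius $\rho$, and let $\xi_n=z_n-h_n\hat\zeta$. Then

$$\xi_{n+1}=\big(1+h_n(a_{\epsilon_n}(0)+O(\rho+h_n))\big)\xi_n+h_n^2\big(c_{\epsilon_n}+O(\rho+h_n)\big),$$

where $c_e=(1+a_e(0))\hat\zeta+b_e(0)$ has mean zero.

The series $\sum h_n(a_{\epsilon_n}(0)-\lambda)$ and $\sum h_nc_{\epsilon_n}$ converge almost surely. By the first, $\prod_{l=m}^{2n-1}(1+h_la_{\epsilon_l}(0))=(2n/m)^\lambda+o(1)$, uniformly for $n\le m\le2n$. Summation by parts with the second then gives

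$$\xi_{2n}=\big(2^\lambda+O(\rho)+o(1)\big)\xi_n+\big(O(\rho)+o(1)\big)h_n.$$

So there is a constant $K$ such that, for small $\rho$ and large $n$, the inequality $|\xi_n|\ge K\rho h_n$ implies $|\xi_{2n}|\ge2^{\lambda/4}|\xi_n|$. It would then persist along $2n,4n,\dots$ and make $\xi$ unbounded. Hence $|\zeta_n-\hat\zeta|<K\rho$ eventually, almost surely on the event of staying in the ball. This proves the claim.

Part (i) now applies to $(y,\zeta)$ and gives a hypersurface $\zeta=f_1(y)$. Repeat the construction in the coordinates $(y,\zeta-f_1(y))$. After $r$ steps, the graph $\zeta_r=f_r(y)$ is invariant up to $O(h^2)$, where $\zeta_r=h^{-r}(z-\sum_{l<r}h^lf_l(y))$. This is (ii). ■

### A.2 Proof of results of Section 4

**Proof of Theorem 1.** Suppose that $\hat x$ is a trap. All functions below are analytic germs at $\hat x$.

**Step 1: the invariance equations.** The $X_\epsilon(\hat x)$ span the same space as the $V_{ij}(\hat x)$. A covector $\nu$ annihilates this space exactly when

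$$\nu_i\hat x_i\,u_{i,j}(\hat x)=-\nu_j\hat x_j\,u_{j,i}(\hat x)\qquad(i\sim j).\tag{5}$$

Suppose that some $\hat x_j=0$. By connectedness, (5) forces all $\nu_i\hat x_i=0$. So the span contains $T=\mathrm{span}\{\partial_i:\hat x_i>0\}$. The space $T$ is $J$-invariant, and the eigenvalues on the quotient are the numbers $u_{j,j}(\hat x)\le0$ with $\hat x_j=0$. Thus $E^u\subset T$, contradicting Proposition 1.

So $\hat x$ is interior, the solutions of (5) form at most a line, and Proposition 2 applies. The covector $\nu$ with kernel $E^{cs}$ has nonzero entries that alternate in sign along links. Hence the network is bipartite, with sides $A=\{\nu_i>0\}$ and $B=\{\nu_i<0\}$. Either it is a *star*, whose center we label $0$, or both sides have at least two players.

Any $N-1$ of the coordinates form a chart on $S$. We will repeatedly use the consequence that *an identity on $S$ which omits one variable holds everywhere*.

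Let $\phi$ be any defining function of $S$, and put $\delta_i=x_i\epsilon_i(u_i(x+h\epsilon)-u_i(x))$. Proposition 2 gives $f=f_1+hf_2+h^2f_3$, taken independent of $x_0$ in a star, such that

$$\mathcal E:=\phi(x+\delta)-h'f(x+\delta,h')=O(h^5)\quad\text{on }S_h=\{\phi=hf\}.\tag{6}$$

A function of $\epsilon$ is a unique linear combination of the monomials $\prod_{i\in I}\epsilon_i$. We call the coefficient of that monomial its *mode $I$*. If a mode of $\mathcal E$ equals $h^rQ(x)+O(h^{r+1})$ on $S_h$, with $r\le4$, then $Q=0$ on $S$.

We have $\delta=hX_\epsilon+h^2W_\epsilon+O(h^3)$, with $W_\epsilon^i=\frac12x_i\epsilon_i\sum_{j,k}\epsilon_j\epsilon_ku_{i,jk}$. Note that $X_\epsilon$ is even in $\epsilon$ and $W_\epsilon$ is odd. Write $D\phi\,X_\epsilon=\phi\,\ell_\epsilon$. The odd and even parts of (6) at order $h^2$ give, on $S$,

$$D\phi\,W_\epsilon=0,\tag{7}$$

$$(1+\ell_\epsilon)f_1-Df_1\,X_\epsilon+\tfrac12D^2\phi(X_\epsilon,X_\epsilon)=0.\tag{8}$$

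If $j,k$ are distinct neighbors of $i$, they are not linked. Mode $\{i,j,k\}$ of (7) then gives $u_{i,jk}=0$ on $S$.

**Step 2: separation of variables.** We show that one can take $\phi=\sum_i\psi_i(x_i)$ and that, with $p_i=x_i\psi_i'$,

$$u_{i,j}=p_j\,m_{ij}(x_i,x_j),\qquad m_{ji}=-m_{ij},\qquad m_{ij}(\hat x)\ne0\qquad(i\sim j).\tag{9}$$

For the center of a star, this will hold after removing a remainder from $u_0$.

*Not a star.* Each $u_i$ omits a variable. So $u_{i,jk}=0$ everywhere, and $u_{i,j}$ depends only on $(x_i,x_j)$. Let $r_{ij}=-x_ju_{j,i}/(x_iu_{i,j})=1/r_{ji}$.

The fields $\partial_j-r_{ji}\partial_i$, for $j\sim i$, are tangent to $S$. So is the bracket of two of them, which is $(r_{ji}\partial_ir_{ki}-r_{ki}\partial_ir_{ji})\partial_i$. This bracket therefore vanishes on $S$, and everywhere since $N\ge4$. If $i$ has at least two neighbors, it follows that $\partial_i\log|r_{ij}|$ is a function of $x_i$ alone, the same for all $j\sim i$. Every link has such an endpoint, so $\partial_i\partial_j\log|r_{ij}|=0$, and the conclusion extends to leaves.

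Define $\psi_i$ by $\psi_i''/\psi_i'=\partial_i\log|r_{ij}|$, $\psi_i'(\hat x_i)=\nu_i$ and $\psi_i(\hat x_i)=0$. Then $r_{ij}=\psi_i'/\psi_j'$, which gives (9). The $V_{ij}$ annihilate $\sum\psi_i$ and span the tangent spaces of $S$, so $\sum\psi_i$ defines $S$.

*A star.* Take $\phi=\gamma(x_{-0})-x_0$. For distinct leaves $j,k$, mode $\{j,k\}$ of (8) gives $\partial_j\partial_k\gamma=0$. So $\phi$ is separable, with $\psi_0$ linear. Put $m_{k0}=-m_{0k}=u_{k,0}/p_0$, and choose $\bar u$ with $\partial_k\bar u=p_km_{0k}$ for all leaves $k$.

Let $v=u_0-\bar u$. On $S$ we have $\partial_kv=0$, by tangency of $V_{0k}$, and $\partial_j\partial_kv=0$. The first identity shows that $v|_S$ is a function of $x_0$, which we absorb into $\bar u$. Thus $\phi$ divides $v$, and the two identities show in turn that $\phi^2$ and $\phi^3$ divide $v$. Write $u_0=\bar u+\phi^3q$.

From now on, $u_0$ denotes $\bar u$. This leaves $J$ unchanged and adds to the left side of (6) the term

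$$\mathcal W=p_0\epsilon_0\big[(\phi^3q)(x+h\epsilon)-(\phi^3q)(x)\big].$$

On $S_h$,

$$\mathcal W=h^3p_0q\,\epsilon_0\Big[\Big(f_1+\sum_i\psi_i'\epsilon_i\Big)^3-f_1^3\Big]+O(h^4),\tag{10}$$

so (7) and (8) still hold.

In both cases, $u_k$ is now a sum of functions of the pairs $(x_k,x_j)$, $j\sim k$. The only modes of $\delta_k$ are therefore $\emptyset$, $\{k\}$, $\{j\}$ and $\{k,j\}$, with $j\sim k$. The last two are

$$h^2x_ku_{k,kj}+O(h^4)\quad\text{and}\quad x_k\Big(hu_{k,j}+\tfrac{h^3}6(3u_{k,kkj}+u_{k,jjj})\Big)+O(h^5).\tag{11}$$

**Step 3: consequences at second order.** Let $D_i=\partial_i/\psi_i'$. These operators commute, their differences are tangent to $S$, and $V_{kj}=p_kp_jm_{kj}(D_k-D_j)$. Put

$$\Phi=D\phi\,G=\sum_ip_iu_{i,i}=\phi\Lambda,\qquad\Lambda_k=D_k\Phi.$$

Then $\ell_\epsilon=\Lambda$ and $\Lambda(\hat x)=\lambda$. On $S$, every $\Lambda_k$ equals $\Lambda$.

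Let $k$ be any player other than the center of a star. Mode $\{k\}$ of (7) reads

$$\tfrac12p_k\Big(u_{k,kk}+\sum_{j\sim k}u_{k,jj}\Big)+\sum_{j\sim k}p_ju_{j,jk}=0.$$

By (9) this omits a variable, and it becomes the identity

$$u_{k,kk}=\sum_{j\sim k}\big(p_j\partial_jm_{kj}-p_j'm_{kj}\big).\tag{12}$$

Differentiating (12) in $x_j$, and substituting (12) into $D_k\Phi$, we get

$$(\partial_k^2-\partial_j^2)m_{kj}=-\frac{p_j''}{p_j}m_{kj},\tag{13}$$

$$\Lambda_k=x_k\Big(\frac{p_k'}{p_k}u_{k,k}-\sum_{j\sim k}p_j'm_{kj}\Big).\tag{14}$$

At $\hat x$ we have $u_{k,k}=0$ and $u_{k,kk}\le0$. So (12) and (14) give

$$\sum_{j\sim k}p_j\partial_jm_{kj}=u_{k,kk}-\lambda/\hat x_k<0\quad\text{at }\hat x.\tag{15}$$

Next let $\sigma_i=x_i\psi_i''/\psi_i'$ and $\theta_i=\sigma_iu_{i,i}$. The link modes of (8), together with connectedness, and its mode $\emptyset$ give, on $S$,

$$(D_i-D_j)f_1=\theta_i-\theta_j\quad\text{for all }i,j,\tag{16}$$

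$$(1+\Lambda)f_1-Df_1\,G+\tfrac12\sum_i\sigma_ip_i\Big(u_{i,i}^2+\sum_{j\sim i}u_{i,j}^2\Big)=0.\tag{17}$$

For $i\neq j$, the function $\Phi_{ij}=D_iD_j\Phi$ depends only on $(x_i,x_j)$ and vanishes unless $i\sim j$.

If the network is not a star, there are two further consequences. First, (13) holds in both orientations. So $p_k''/p_k=-p_j''/p_j$ on each link, and every $p_k''/p_k$ is a constant $\kappa_k$. Second, take $k\ne k'$ on one side and $j\ne j'$ on the other. Applying $(D_k-D_{j'})(D_j-D_{k'})$ and $(D_k-D_j)(D_k-D_{j'})$ to $\Phi$ gives

$$\Phi_{kj}+\Phi_{k'j'}=0,\qquad D_k\Lambda_k=\Phi_{kj}+\Phi_{kj'}\qquad\text{on }S.\tag{18}$$

The second identity omits $x_{k'}$ and so holds everywhere. Applying $D_k-D_j$ to the first gives, everywhere,

$$(D_k-D_j)\Phi_{kj}=0.\tag{19}$$

**Step 4: for all $k\sim j$, we have $\sigma_k\,\partial_km_{kj}=0$.**

*Not a star.* Let $\omega_{kj}=D_j\theta_k-D_k\theta_j$. It vanishes for unlinked pairs, and on links

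$$\omega_{kj}=\sigma_kx_j\partial_km_{kj}+\sigma_jx_k\partial_jm_{kj}.$$

Cross-differentiating (16) gives $\omega_{kj}+\omega_{jl}+\omega_{lk}=0$ on $S$, hence everywhere. Thus $\omega_{kj}=\omega_{lj}$ when $k,l$ are on the same side. The $\omega_{kj}$ with $(k,j)\in A\times B$ are therefore all equal, and they are constant because two of them involve disjoint variables.

Let $k$ have distinct neighbors $j,l$, and suppose $\sigma_k\not\equiv0$. Up to order $h^3$, only $\frac12\psi_k''\delta_k^2$ contributes to mode $\{k,j,l\}$ of $\mathcal E$. Indeed, terms linear in $\delta$ lack this mode, no other $\delta_i$ involves all three signs, and the remaining terms of order $h^3$ are even. By (11), the mode is

$$h^3\psi_k''x_k^2\,\partial_k(u_{k,j}u_{k,l})+O(h^4).$$

Hence $\partial_k\log|m_{kj}|=-\partial_k\log|m_{kl}|$ is a function $c(x_k)$. By (13), both $c^2+c'$ and $c^2-c'$ are constant, so $c$ is constant.

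Suppose $c\neq0$. Setting $x_j=\hat x_j$ in the constant $\omega_{kj}$ gives $\sigma_k(x)=c_1x+c_2e^{-cx}$. But $p_k''=\kappa_kp_k$ is equivalent to

$$x\sigma_k'+\sigma_k+\sigma_k^2=\kappa_kx^2.$$

The coefficient of $e^{-2cx}$ forces $c_2=0$, and then the coefficient of $x$ forces $c_1=0$. This is a contradiction, so $c=0$, as required.

If $k$ is a leaf, she is unlinked to some player on the other side, so the constant $\omega_{kj}$ is zero. Her neighbor $j$ satisfies $\sigma_j\partial_jm_{kj}=0$ by the above, and the claim follows.

*A star.* Here $\sigma_0=0$. For distinct leaves $j,k$, the function $\phi(x+\delta)$ has neither mode $\{j,k\}$ nor mode $\{0,j,k\}$. By (10), these modes of (6) at order $h^3$ give, on $S$,

$$6p_0\psi_0'\psi_j'\psi_k'\,q=x_jx_ku_{j,0}u_{k,0}\,\partial_j\partial_kf_1,\qquad qf_1=0.$$

By analyticity, $q|_S=0$ or $f_1=0$. In either case $q|_S=0$ and $\partial_j\partial_kf_1=0$. By (16), $D_kf_1=\theta_k$ on $S$. Applying $D_j-D_0$ gives $0=D_0\theta_k=\sigma_kx_0\partial_km_{k0}$.

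**Step 5: $S$ is a hyperplane.** Suppose $\sigma_k\not\equiv0$. By Step 4, no $m_{kj}$ depends on $x_k$. By (15), some neighbor $j$ has $\partial_jm_{kj}\not\equiv0$. Step 4 then gives $\sigma_j=0$, so $p_j$ is linear. By (13), $m_{kj}$ is an affine function of $x_j$, with slope $b_k\ne0$. Equation (14) gives

$$\Phi_{kj}=D_j\Lambda_k=-b_kx_k.$$

This contradicts (19) unless the network is a star. In a star there are two cases.

If a second leaf $l$ has $\sigma_l\not\equiv0$, apply $(D_k-D_0)(D_l-D_0)$ to $\Lambda_k-\Lambda_l$, which vanishes on $S$. We get $b_k/\psi_k'(x_k)=b_l/\psi_l'(x_l)$. So $\psi_k'$ is constant, a contradiction.

Otherwise, (16) shows that $f_1$ depends only on $x_k$. With $\Lambda$ replaced by $\Lambda_k$, equation (17) involves only $(x_k,x_0)$ and so holds everywhere. All its terms are affine in $x_0$ except $\frac12\sigma_kp_k(p_0m_{k0})^2$, which has degree four. This is again a contradiction.

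Hence $\psi_i'=a_i$ is constant and $p_i=a_ix_i$ for every $i$. For $k$ as in Step 3 and $j\sim k$, abbreviate $x=x_k$, $y=x_j$ and $m=m_{kj}$. Equations (12)–(14) give

$$m_{xx}=m_{yy},\qquad\Phi_{kj}=ym_x-xm_y,\qquad\partial_k\Lambda_k=\sum_{j\sim k}a_j(ym_y-2m-xm_x).\tag{20}$$

**Step 6: contradiction when the network is not a star.** Put $R=\Phi_{kj}$. By (19), $R$ is a function of $a_kx+a_jy$. So are the left sides of the following identities, which come from (20):

$$R_{xx}-R_{yy}=-4m_{xy},\qquad xR_x+yR_y-R=(y^2-x^2)m_{xy}.$$

Since $y^2-x^2$ is not such a function, $m_{xy}=0$. It follows that

$$m_{kj}=\alpha_{kj}+\beta_{kj}(x_k^2+x_j^2)+c_{kj}(a_jx_k-a_kx_j),\qquad\Phi_{kj}=c_{kj}(a_kx_k+a_jx_j).$$

The constants $\alpha,\beta$ are antisymmetric and $c$ is symmetric. We set them to zero for unlinked pairs. The second identity of (18) becomes

$$-\sum_la_l\big(2\alpha_{kl}+4\beta_{kl}x_k^2+c_{kl}(3a_lx_k-a_kx_l)\big)=a_k(\Phi_{kj}+\Phi_{kj'}).\tag{21}$$

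We claim that, for every $k$,

$$\sum_la_l\alpha_{kl}=\sum_la_l\beta_{kl}=\sum_la_l^2c_{kl}=0.\tag{22}$$

The first two sums vanish because the right side of (21) is a linear form. If $N\ge5$, the first identity of (18) omits a variable, so $c=0$. If $N=4$, that identity gives $c_{kj}=c_{k'j'}$, so $s=\sum_lc_{kl}$ is the same for all four players. The coefficient of $x_k$ in (21) gives $-3\sum_la_l^2c_{kl}=a_k^2s$. Summing over $k$ yields $s=0$, which proves (22).

By (22), $\sum_{k\in A}\sum_{j\sim k}a_ka_jm_{kj}$ vanishes identically. By (14), its value at $\hat x$ is $-\lambda\sum_{k\in A}a_k/\hat x_k$. This is nonzero, since $a_k=\nu_k>0$ on $A$.

**Step 7: contradiction for a star.** By (16), $f_1$ is constant, and by (17) it is zero. Since also $q|_S=0$, the term $\mathcal W$ is $O(h^4)$ on $S_h$. Its coefficient of $h^4$ is a multiple of $\epsilon_0(\sum a_i\epsilon_i)^4$, which is odd.

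For distinct leaves, mode $\{j,k\}$ of (6) at order $h^4$ therefore gives $\partial_j\partial_kf_2=0$. So $D_kf_2$ depends only on $x=x_k$. With $y=x_0$ and $m=m_{k0}$, equation (11) shows that mode $\{0,k\}$ at order $h^3$ is

$$a_ka_0\Big[\tfrac13xy(m_{xx}-m_{yy})-\tfrac13(ym_x-xm_y)-xy\,m\,D_kf_2\Big]=0.$$

Thus $(x^{-1}\partial_x-y^{-1}\partial_y)\log|m|$ depends only on $x$. Hence $m=\rho(x)M(r)$ with $r=x^2+y^2$. In the coordinates $(x,r)$, the equation $m_{xx}=m_{yy}$ reads

$$\frac{\rho''}\rho M+\frac{4x\rho'}\rho M'=4(r-2x^2)M''.\tag{23}$$

Suppose $M''\ne0$ on some interval. Varying $x$ in (23) shows that the span of $L_0=M/M''$ and $L_1=M'/M''$ contains $1$ and $r$. So $L_0,L_1$ are linearly independent affine functions. Differentiating their definitions and eliminating $M'''$ gives

$$L_1(L_1-L_0')=L_0(1-L_1').$$

Comparing degrees shows that $L_1$ is constant, and then so is $L_0$. This is impossible, so $M''=0$.

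By (15), $M'\neq0$, so (23) gives $\rho'=0$. Thus $m=\alpha+\beta(x^2+y^2)$ and $\Phi_{k0}=0$. Hence, for every leaf $k$, the function $\Lambda_k$ depends only on $x_k$. There are at least two leaves and these functions agree on $S$, so they are constant. By (20),

$$0=\partial_k\Lambda_k=-a_0(2\alpha+4\beta x^2).$$

So $m=0$, contradicting (9). ■

### A.3 Proof of results of Section 5

**Proof of Theorem 2.** With $s=x_1+x_2$ and $j\ne i$,

$$10u_{i,i}=(2+x_i)e^{-s}-1,\qquad10u_{i,j}=(3+x_i)e^{-s},$$

$$10u_{i,ii}=-(1+x_i)e^{-s},\qquad10u_{i,ij}=-(2+x_i)e^{-s}.$$

The stated properties of the payoffs follow, and $(t,t)$ is a Nash equilibrium. The vector $(1,-1)$ is an eigenvector of $J$ with eigenvalue $te^{-2t}/10>0$.

On the orthant, $|u_{i,i}|+|u_{i,j}|\le0.4$. If both actions exceed $h_n$ in round $n$, then $x^i_{n+1}\ge(1-0.4h_n)x_n^i>h_{n+1}$. This proves admissibility.

The diagonal is invariant. If the two signs agree, this follows from symmetry. If they differ, the test leaves $s$ unchanged, and hence also $u_1+u_2$. The two payoff changes are then opposite, so the two updates coincide.

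On the diagonal, let $\xi_n=\log(x_n^1/t)$. Its increments are uniformly $O(h_n)$. Since the second derivatives of the payoffs are bounded, their conditional mean is $h_ng(\xi_n)+O(h_n^2)$, where $g(\xi)=u_{1,1}(te^\xi,te^\xi)$. This function is strictly decreasing, with $g(0)=0$. For some constant $K$,

$$\mathbb E(\xi_{n+1}^2\mid\epsilon_0,\dots,\epsilon_{n-1})\le(1+Kh_n^2)\xi_n^2-2h_n|\xi_ng(\xi_n)|+Kh_n^2.$$

By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $\xi_n^2$ converges and $\sum h_n|\xi_ng(\xi_n)|<\infty$. Since $\sum h_n=\infty$, the limit is zero. ■

**Proof of Proposition 3.** We have $u_{k,k}=3+x_k(x_{k+1}^2-x_{k-1}^2)/a_k$. At $\hat x=(1,1,2,2)$ it vanishes, and it is affine in $x_k$ with slope $-3/\hat x_k$. So $\hat x$ is a Nash equilibrium. The externalities $u_{k,k\pm1}=\pm x_{k\pm1}(x_k^2+x_{k\pm1}^2)/a_k$ are nonzero there. The Jacobian is

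$$J=\begin{pmatrix}-3&2&0&-4\\2&-3&-4&0\\0&4&-3&-8\\4&0&-8&-3\end{pmatrix},$$

with eigenvalues $3,-3,-3,-9$.

Let $\phi=\sum a_kx_k$, so that $\phi(\hat x)=0$. Let $\Delta_k$ be the change in $(x_k^2+x_{k+1}^2)^2/4$ during the test. One round increases $\phi$ by

$$3h\phi+\sum_k(\epsilon_kx_k-\epsilon_{k+1}x_{k+1})\Delta_k.$$

With $P_k=x_k^2+h\epsilon_kx_k$, the $k$th summand equals $h(P_k^2+h^2P_k)-h(P_{k+1}^2+h^2P_{k+1})$. The sum telescopes, so $\phi(x_{n+1})=(1+3h_n)\phi(x_n)$ exactly.

The hyperplane $\{\phi=0\}$ is therefore invariant, and $J$ has eigenvalues $-3,-3,-9$ on it. A quadratic Lyapunov function $Q$ on this hyperplane satisfies $\mathbb E(Q(x_{n+1})\mid x_n)\le Q(x_n)+Kh_n^2$ near $\hat x$. The maximal inequality for supermartingales gives $\pi_n^U(\hat x)=1-O(1/n)$ for every neighborhood $U$. ■
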